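# Bootstrap Variable-Selection with Exact Risk, and the Limits of Selection

Claude

*Autonomous unpublished manuscript*

This paper determines, to within a factor of two, how closely variable selection can match the best member of any given class of coordinate projections, uniformly over the mean of a Gaussian vector with known covariance $\sigma^2I_n$. The answer is the expected maximum of a centered chi-squared process indexed by the class. The lower bound covers every estimator that projects the data onto a data-dependent subspace. The upper bound comes from a bootstrap rule that selects a union of candidates. Its risk equals, for every signal and every $n$, the expected minimum of the $C_p$ criterion plus a known constant. The factor two cannot be reduced. For unions of $m\le n$ intervals, the minimax regret lies between $\frac13(m/n)^{1/2}$ and $4(m/n)^{1/2}$. For another class, the bootstrap rule has regret $O(n^{-1/2})$, while every rule confined to the class has regret of order at least $n^{-1/4}$.

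*Key words and phrases.* $C_p$-estimator, excess optimism, minimax regret, oracle inequality, risk hull.

## 1. Introduction

A statistician who chooses among least squares fits hopes to do nearly as well as the best of them. Whether this is possible depends on the class of fits. Beran (1994) studied the question for a Gaussian signal whose retained coordinates must form a union of $m$ intervals, with $m$ fixed. Under convergence assumptions on the signal and the variance estimator, he proved that selection by a shrink bootstrap, or by $C_p$, attains the limiting loss of the best candidate and so asymptotically dominates the raw data. He also remarked that some restriction on the candidates seems to be needed. This paper asks how far those conclusions can be strengthened: which classes are allowed, how small the remainder can be, and how nearly exact the domination can be.

Let $X$ have the $N(\xi,\sigma^2I_n)$ distribution. Except in Theorem 2.3, $\sigma^2$ is known. The risk of an estimator is $R(\hat\xi,\xi)=n^{-1}E_\xi|\hat\xi-\xi|^2$. For a subset $A$ of $[n]=\{1,\dots,n\}$, the estimator $\hat\xi(A)$ keeps $X_i$ when $i\in A$ and replaces it by zero otherwise. Its risk is

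$$R(A,\xi)=n^{-1}\Big[\sigma^2|A|+\sum_{i\notin A}\xi_i^2\Big].\tag{1.1}$$

Call $\hat\xi$ a *projection estimator* if $\hat\xi'(X-\hat\xi)=0$. Auxiliary randomization is permitted. The definition covers $\hat\xi(\hat A)$ for every data-based subset $\hat A$. It also covers selection after a data-based rotation of the coordinates.

Fix a nonempty class $\mathcal A$ of subsets of $[n]$, the *candidates*. The *regret* of $\hat\xi$ is

$$\sigma^{-2}\sup_{\xi\in R^n}\Big[R(\hat\xi,\xi)-\min_{A\in\mathcal A}R(A,\xi)\Big],\tag{1.2}$$

and $r(\mathcal A)$ denotes its infimum over projection estimators. With $Z$ a standard normal vector, put

$$W(A)=n^{-1}\sum_{i\in A}(Z_i^2-1),\qquad w(\mathcal A)=E\max_{A\in\mathcal A}W(A).\tag{1.3}$$

We prove that, for every $n$ and every $\mathcal A$,

$$w(\mathcal A)\le r(\mathcal A)\le 2w(\mathcal A).\tag{1.4}$$

Several upper bounds for selection are known. Beran and Dümbgen (1998) controlled $C_p$ through an entropy integral, with a remainder that grows with $|\xi|$. The penalized estimators of Birgé and Massart (2001) satisfy oracle inequalities whose leading constant exceeds one. So do the risk hull estimators of Cavalier and Golubev (2006) and Cavalier and Reiß (2013). Tibshirani and Rosset (2019) studied the *excess optimism*, which is the risk of the selected estimator minus the expected minimum of $C_p$. Cauchois, Ali and Duchi (2021) corrected and extended their bounds, obtaining a main term of order $[\sigma^2\min_AR(A,\xi)\log|\mathcal A|/n]^{1/2}$; see also Bellec and Zhang (2021). Lower bounds for selectors, such as that of Rigollet and Tsybakov (2012), use specially constructed candidates. By contrast, (1.4) is two-sided for each class and has explicit constants. It concerns selection only: averages of candidates can have regret at most $4\log|\mathcal A|/n$ (Leung and Barron (2006)).

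Three earlier ideas enter the argument. Kempthorne (1984) proved that no variable-selection procedure dominates another. The Bayes identity that yields this fact, Lemma 1 below, is the source of our lower bounds, and we claim no novelty for it. Cover (1965) characterized the attainable error functions in binary prediction by averaging over a law under which all predictors are equally good, and Foster, Rakhlin and Sridharan (2015) developed that approach for adaptive regret bounds. Theorem 2.2 is an analog for variable selection. Finally, our resampling scheme comes from the Ornstein–Uhlenbeck solution of Stein's equation (Barbour (1990), Götze (1991)). The new step is that this solution can be realized exactly by keeping or deleting coordinates.

Section 2 constructs the bootstrap rule, computes its risk, and characterizes the attainable oracle inequalities up to a factor of two. Section 3 applies the results to particular classes and to Beran's domination statement. Proofs are in Section 4.

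## 2. A Randomly Shrunken Bootstrap

For a real function $q$ on $\mathcal A$, let

$$\Gamma(q)=E\max_{A\in\mathcal A}[W(A)-q(A)],\tag{2.1}$$

so that $\Gamma(0)=w(\mathcal A)$. Choose a penalty $p:\mathcal A\to R$ and a working variance $s^2>0$. Define

$$Q(A,x)=n^{-1}\sum_{i\notin A}x_i^2+s^2\big[2|A|/n-1+p(A)\big],\qquad M(x)=\min_{A\in\mathcal A}Q(A,x).\tag{2.2}$$

When $p=0$ and $s=\sigma$, the quantity $Q(A,X)$ is the $C_p$ criterion of Mallows (1973), an unbiased estimator of (1.1).

*The selection rule.* Draw $U$ uniform on $(0,1)$, a standard normal vector $Z^*$, and a chi-squared variable $T$ with two degrees of freedom. These are independent of each other and of the data. Form one resample,

$$X^*=U^{1/2}X+v^{1/2}Z^*,\qquad v=2(1-U)s^2.\tag{2.3}$$

Keep every coordinate that belongs to a nearly best candidate for this resample:

$$\hat A_p=\bigcup\big\{A\in\mathcal A:\ Q(A,X^*)\le M(X^*)+vT/n\big\}.\tag{2.4}$$

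The estimator $\hat\xi_p=\hat\xi(\hat A_p)$ applies this selection to the original data. We take $s=\sigma$ unless stated otherwise.

Unlike Beran's shrink bootstrap, scheme (2.3) does not depend on the candidate. It preserves the $N(0,2\sigma^2I_n)$ distribution, which is the law of the data when signal and noise are independent and identically distributed.

If $\mathcal A$ is closed under unions, as are nested models, hierarchical models and the class of all subsets, then $\hat A_p$ is a candidate. Otherwise it need not be. Theorem 3.4 shows that this freedom is necessary.

**Theorem 2.1** *For every class $\mathcal A$, every penalty $p$ and every $\xi\in R^n$,*

$$R(\hat\xi_p,\xi)=E_\xi M(X)+2\sigma^2\Gamma(p/2).\tag{2.5}$$

*Every projection estimator satisfies $\sup_\xi[R(\hat\xi,\xi)-E_\xi M(X)]\ge2\sigma^2\Gamma(p/2)$.*

Thus the excess optimism of $\hat\xi_0$ is the constant $2\sigma^2w(\mathcal A)$, and this is exactly the minimax value. Adding that constant to the smallest observed $C_p$ value gives an unbiased estimator of the risk after selection.

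Say that $\hat\xi$ *attains the remainder* $q$ if

$$R(\hat\xi,\xi)\le\min_{A\in\mathcal A}\big[R(A,\xi)+\sigma^2q(A)\big]\quad\text{for every }\xi\in R^n.\tag{2.6}$$

**Theorem 2.2** *If some projection estimator attains the remainder $q$, then $\Gamma(q)\le0$. Conversely, if $\Gamma(q)\le0$, then $\hat\xi_{2q}$ attains the remainder $2q$. In particular, (1.4) holds, and $\hat\xi_0$ has regret at most $2w(\mathcal A)$.*

The loss of $\hat\xi(A)$ minus its risk is $\sigma^2W(A)$, with $Z=(X-\xi)/\sigma$. Hence $\Gamma(q)\le0$ says precisely that $R(A,\xi)+\sigma^2q(A)$ is a risk hull in the sense of Cavalier and Golubev (2006). Theorem 2.2 shows that their condition is necessary for (2.6). It also shows that, once the remainder is doubled, the condition is sufficient with leading constant one.

The upper bound is stable under estimation of the variance.

**Theorem 2.3** *Suppose that $[n]\in\mathcal A$ and $\Gamma(p/2)\le0$. Let $\hat\sigma^2$ be positive and independent of $X$, with $\delta=E|\hat\sigma^2-\sigma^2|<\infty$. If $\hat\xi_p$ is computed with $s^2=\hat\sigma^2$, then for every $\xi$,*

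$$R(\hat\xi_p,\xi)\le\min_{A\in\mathcal A}\Big\{R(A,\xi)+\sigma^2p(A)+\big[2+p(A)+p([n])\big]\delta\Big\}.\tag{2.7}$$

*Remarks.* A constant penalty does not change the rule, and $w(\mathcal A)\le E[Z_1^2-1]_+<1/2$. Taking $p=2w(\mathcal A)$ shows that an independent chi-squared variance estimator with $b$ degrees of freedom adds at most $4(2/b)^{1/2}$ to the regret bound for $\hat\xi_0$. This is the second of Beran's two variance estimators. His first, based on differences of the $X_i$, is not covered.

When $\sigma^2$ is known, the randomization can be removed with an arbitrarily small uniform change in risk. The argument ends Section 4.

## 3. Particular Candidate Classes

We first identify the restriction on the candidates that uniform success requires. A set $D\subset[n]$ is *shattered* if each of its subsets has the form $A\cap D$ with $A\in\mathcal A$. The Vapnik–Chervonenkis dimension $V$ of $\mathcal A$ is the largest size of a shattered set.

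**Theorem 3.1** *If $\mathcal A$ has at least two members, then*

$$0.48\,V/n\le r(\mathcal A)\le4\big[(V/n)\log(en/V)\big]^{1/2}.\tag{3.1}$$

*Consequently, along a sequence of classes, $r(\mathcal A)\to0$ if and only if $V/n\to0$.*

Let $\mathcal S(m)$ consist of the unions of at most $m$ intervals of consecutive integers in $[n]$, including the empty set. This is Beran's class, written in terms of indices.

**Theorem 3.2** *For $1\le m\le n$,*

$$\tfrac13(m/n)^{1/2}\le r(\mathcal S(m))\le 2w(\mathcal S(m))\le4(m/n)^{1/2}.\tag{3.2}$$

*If $m\to\infty$ and $m/n\to0$, then $w(\mathcal S(m))\sim2(m/n)^{1/2}$, so that $\frac13$ may be replaced by $2-o(1)$.*

*Moreover, let $\mathcal A$ contain all subsets of $[n]$, and let $m(A)$ be the least $m\ge1$ with $A\in\mathcal S(m)$. For $p(A)=12[m(A)/n]^{1/2}$, the estimator $\hat\xi_p$ attains the remainder $p$.*

These bounds contain no logarithm and place no condition on the signal. By the last assertion, one rule achieves the optimal order for all $m$ at once. The exact asymptotic constant for $r(\mathcal S(m))$, between 2 and 4, is not determined here.

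For the class $\mathcal B(k)$ of all subsets with at most $k$ elements, the constant can be found.

**Theorem 3.3** *For $1\le k\le n$, we have $2w(\mathcal B(k))\le4(k/n)\log(en/k)$. If $k/n\to0$, then*

$$r(\mathcal B(k))\sim2w(\mathcal B(k))\sim4(k/n)\log(n/k).\tag{3.3}$$

So $\hat\xi_0$ is asymptotically minimax among projection estimators for this class, and the factor two in Theorem 2.2 is best possible. For comparison, the risk bounds of Donoho and Johnstone (1994) show that soft thresholding has regret at most $(2+o(1))(k/n)\log(n/k)$. Refitting by least squares, after any selection whatever, costs asymptotically at least twice as much.

The next example separates (2.4) from every method that minimizes a criterion over the candidates, including $C_p$ and Beran's bootstrap selection.

**Theorem 3.4** *Let $k=\lfloor n^{1/2}\rfloor$ and $n\ge2$. Let $\mathcal A$ consist of $[n]$ and the $2^k$ sets formed by taking one element from each of the pairs $\{1,2\},\dots,\{2k-1,2k\}$. Then $\hat\xi_0$ has regret at most $4n^{-1/2}$. For all large $n$, every estimator $\hat\xi(\hat A)$ with $\hat A\in\mathcal A$, randomized or not, has regret at least $\frac13n^{-1/4}$.*

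We turn last to domination of $X$. By Lemma 1, a projection estimator whose risk is below $\sigma^2$ at some signal has risk above $\sigma^2$ at another. Beran's asymptotic domination therefore cannot be made exact. The violation can, however, be exponentially small, and the best exponent does not depend on the class.

**Theorem 3.5** *Suppose that $\mathcal A_n$ contains $\emptyset$ and $[n]$, and that $\log|\mathcal A_n|=o(n)$. Fix $0<\epsilon<1$. Let $\delta_n(\epsilon)$ be the infimum of $\sigma^{-2}\sup_\xi R(\hat\xi,\xi)-1$ over projection estimators whose regret is at most $\epsilon$. Then*

$$\lim_{n\to\infty}-n^{-1}\log\delta_n(\epsilon)=\kappa(\epsilon),\qquad\kappa(\epsilon)=-\tfrac12\log(1-\epsilon/2)-\epsilon/4.\tag{3.4}$$

*The exponent is attained by $\hat\xi_p$ for a suitable penalty.*

The theorem applies to $\mathcal S(m)$ whenever $m=o(n)$. Since $\kappa(\epsilon)\to0$ as $\epsilon\to0$, projection estimators whose regret tends to zero cannot also dominate $X$ up to an exponentially small error.

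## 4. Proofs

For a projection estimator, write $H=X-\hat\xi$. Then $|H|^2=H'X$ and $|H|\le|X|$. Hence

$$\begin{aligned}|\hat\xi-\xi|^2-|X-\xi|^2&=|H|^2-2H'(X-\xi)\\&=H'\xi-H'(X-\xi).\end{aligned}\tag{4.1}$$

Outside Lemmas 2 and 3 and the proof of Theorem 2.3, we rescale so that $\sigma=1$.

**Lemma 1** *Let $\xi$ have the $N(0,(v-1)I_n)$ prior, where $v>1$. The Bayes risk of a projection estimator is*

$$1+(1-2/v)\,n^{-1}E_v|H|^2,$$

*where $E_v$ refers to $X\sim N(0,vI_n)$. For $v=2$, every projection estimator has Bayes risk one.*

*Proof.* Given $X$ and the randomization, $X-\xi$ has mean $X/v$. Apply the first line of (4.1) and $H'X=|H|^2$. ∎

For $v>0$, let $M_v(y)=EM(y+v^{1/2}Z)$. The function $M$ is locally Lipschitz, with a gradient of at most linear growth. So $M_v(y)$ is smooth in $(v,y)$, its derivatives in $y$ grow at most polynomially, and $\partial_vM_v=\frac12\Delta M_v$.

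**Lemma 2** *Fix $y\in R^n$ and $v>0$. Define $\hat A_p$ by (2.4) with $X^*=y+v^{1/2}Z^*$. Then*

$$\partial_iM_v(y)=2n^{-1}y_i\,P(i\notin\hat A_p).\tag{4.2}$$

*Proof.* Condition on the coordinates of $X^*$ other than $Y=X_i^*$. Let $a$ be the minimum of $nQ(A,X^*)$ over candidates that contain $i$, and let $b+Y^2$ be the minimum over the others. An empty minimum is $+\infty$. Neither $a$ nor $b$ depends on $Y$, and at most one is infinite. Put $d=a-b$.

Since $nM(X^*)=\min(a,b+Y^2)$, we have $n\partial_iM(X^*)=2Y1\{Y^2<d\}$ almost surely. Also, $i\notin\hat A_p$ if and only if $Y^2+vT<d$. It therefore suffices to prove that

$$E[Y1\{Y^2<d\}]=y_i\,P(Y^2+vT<d).\tag{4.3}$$

This is clear for $d\le0$ and for $d=\infty$. Otherwise, let

$$g(z)=P(z^2+vT<d)=\big[1-e^{-(d-z^2)/(2v)}\big]_+.$$

The function $g$ is Lipschitz, and $vg'(z)=zg(z)-z1\{z^2<d\}$ almost everywhere. Stein's (1981) identity $E[(Y-y_i)g(Y)]=vEg'(Y)$ now gives $y_iEg(Y)=E[Y1\{Y^2<d\}]$, which is (4.3). ∎

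**Lemma 3** *Fix $\xi$ and $s>0$. Let $\sigma^2+e(u)$ be the risk of $\hat\xi_p$ given $U=u$. Put*

$$\gamma(u)=u\sigma^2+2(1-u)s^2,\qquad\psi(u)=M_{\gamma(u)}(u^{1/2}\xi),\qquad D(u)=(\Delta M_{\gamma(u)})(u^{1/2}\xi).$$

*Then, for $0<u<1$,*

$$e(u)=\psi'(u)+(s^2-\sigma^2)D(u),\qquad -e(u)/\sigma^2\le D(u)\le2.\tag{4.4}$$

*Moreover,*

$$\int_0^1\psi'(u)\,du=E_\xi M(X)-s^2+2s^2\Gamma(p/2).\tag{4.5}$$

*Proof.* Let $h(x)=n^{-1}E[H\mid X=x,U=u]$ and $v=2(1-u)s^2$. Because $H_i=X_i1\{i\notin\hat A_p\}$, Lemma 2 with $y=u^{1/2}x$ gives

$$h(x)=\tfrac12u^{-1/2}(\nabla M_v)(u^{1/2}x),\qquad\operatorname{div}h(x)=\tfrac12(\Delta M_v)(u^{1/2}x).$$

Averaging over $X$ adds $u\sigma^2$ to the smoothing variance. Thus (4.1) and Stein's identity yield

$$\begin{aligned}e(u)&=\xi'Eh(X)-\sigma^2E\operatorname{div}h(X)\\&=\tfrac12u^{-1/2}\xi'(\nabla M_{\gamma(u)})(u^{1/2}\xi)-\tfrac12\sigma^2D(u).\end{aligned}$$

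By the chain rule, $\psi'(u)$ has the same first term, while its second term is $\frac12(\sigma^2-2s^2)D(u)$. This proves the equality in (4.4).

Next,

$$e(u)+\sigma^2D(u)=\xi'Eh(X)+\sigma^2E\operatorname{div}h(X)=E[X'h(X)]\ge0.$$

The function $M(x)-|x|^2/n$ is a minimum of concave functions, hence concave. Smoothing preserves concavity, so $D(u)\le2$.

Because $\gamma$ is bounded away from zero, $\psi$ is continuous on $[0,1]$ and $\psi'(u)=O(u^{-1/2})$. Its endpoint values are $\psi(1)=E_\xi M(X)$ and $\psi(0)=EM(2^{1/2}sZ)$. From (2.2),

$$Q(A,2^{1/2}sZ)=s^2\big[1+2W([n])-2W(A)+p(A)\big].$$

Since $EW([n])=0$, it follows that

$$EM(2^{1/2}sZ)=s^2[1-2\Gamma(p/2)].\tag{4.6}$$

This gives (4.5). ∎

**Proof of Theorem 2.1.** With $s=\sigma=1$, equation (4.4) reads $e=\psi'$. Integration and (4.5) give (2.5).

Under the $N(0,I_n)$ prior, $X$ is distributed as $2^{1/2}Z$. By Lemma 1 and (4.6), the prior mean of $R(\hat\xi,\xi)-E_\xi M(X)$ is $2\Gamma(p/2)$ for every projection estimator. This proves the second assertion. ∎

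**Proof of Theorem 2.2.** By (1.1), $R(A,Z)=1+W([n])-W(A)$. Average (2.6) over $\xi=Z$. Lemma 1 gives $1\le1-\Gamma(q)$.

Conversely, $E_\xi M(X)\le\min_A[R(A,\xi)+p(A)]$. Now use (2.5) with $p=2q$.

For a constant $q$, we have $\Gamma(q)=w(\mathcal A)-q$ and $\hat\xi_{2q}=\hat\xi_0$. This gives the remaining assertions. ∎

**Proof of Theorem 2.3.** Since $\Gamma(p/2)\ge-p(A)/2$, the penalty is non-negative. Condition on $\hat\sigma=s$, and let $J$ denote the integral (4.5). For each candidate $A$,

$$\begin{aligned}J&\le E_\xi Q(A,X)-s^2\\&=R(A,\xi)-\sigma^2+2(1-|A|/n)(\sigma^2-s^2)+s^2p(A).\end{aligned}\tag{4.7}$$

In particular, $J\le s^2p([n])$.

If $s\ge\sigma$, then $D\le2$ bounds the conditional risk by $\sigma^2+J+2(s^2-\sigma^2)$. By (4.7), this is at most

$$R(A,\xi)+\sigma^2p(A)+[2+p(A)](s^2-\sigma^2).$$

If $s<\sigma$, then (4.4) gives $e\le\psi'+(1-s^2/\sigma^2)e$, that is, $e\le(\sigma^2/s^2)\psi'$. The conditional risk is then at most

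$$\sigma^2+J+(\sigma^2/s^2-1)J\le R(A,\xi)+\sigma^2p(A)+[2+p([n])](\sigma^2-s^2).$$

Averaging over $\hat\sigma$ proves (2.7). ∎

The remaining proofs use two elementary facts. Subtracting $W([n])$ in (1.3) gives

$$nw(\mathcal A)=E\max_{A\in\mathcal A}\sum_{i\notin A}(1-Z_i^2).\tag{4.8}$$

Also, $[y-t]_+\le y^2/(4t)$ for $t>0$, so any square-integrable $Y$ satisfies

$$E[Y-EY-t]_+\le\operatorname{Var}(Y)/(4t).\tag{4.9}$$

**Proof of Theorem 3.1.** Let $D$ be a shattered set of size $V$. Choose a candidate $A$, as a function of $(Z_i:i\in D)$ alone, such that $A\cap D=\{i\in D:Z_i^2>1\}$. Coordinates outside $D$ contribute mean zero to $W(A)$. Hence

$$nw(\mathcal A)\ge V\,E[Z_1^2-1]_+=V(2/\pi e)^{1/2}>0.48\,V.$$

For $t>0$, we have $Ee^{t(1-Z_1^2)}=e^t(1+2t)^{-1/2}\le e^{t^2}$. Jensen's inequality and (4.8) give $nw(\mathcal A)\le t^{-1}\log|\mathcal A|+nt$. Thus $w(\mathcal A)\le2(n^{-1}\log|\mathcal A|)^{1/2}$. Sauer's (1972) lemma gives $|\mathcal A|\le(en/V)^V$. Apply (1.4). ∎

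**Proof of Theorem 3.2.** Write $\eta_j=Z_j^2-1$, and let $\ell(A)$ be the number of maximal intervals in $A$. For $m\ge1$ and $c>0$, put

$$G_m=\max_{\ell(A)\le m}\sum_{j\in A}\eta_j,\qquad K_c=\max_{A\subset[n]}\Big[\sum_{j\in A}\eta_j-c\,\ell(A)\Big].$$

Then $nw(\mathcal S(m))=EG_m$. Both maxima are 1-Lipschitz in each $\eta_j$. By the Efron–Stein inequality, their variances are at most $2n$.

*Upper bound.* Let $a_j$ be the maximum that defines $K_c$, restricted to $A\subset[j]$. Let $b_j$ be the same maximum with the further restriction $j\in A$. Starting from $a_0=0$ and $b_0=-\infty$,

$$b_j=\eta_j+\max(b_{j-1},a_{j-1}-c),\qquad a_j=\max(a_{j-1},b_j).$$

Define

$$d_j=[b_j-a_j+c]_+,\qquad y_j=d_{j-1}+\eta_j,\qquad f_j=[y_j-c]_+,\qquad g_j=[-y_j]_+.$$

The recursion gives $y_j=b_j-a_{j-1}+c$. Hence $a_j-a_{j-1}=f_j$, and $d_j$ is $y_j$ truncated to $[0,c]$. Therefore $K_c=\sum_jf_j$ and

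$$y_j=d_j+f_j-g_j,\qquad y_j^2=d_j^2+2cf_j+f_j^2+g_j^2.\tag{4.10}$$

By independence, $Ey_j^2=Ed_{j-1}^2+2$. Summing over $j$, with $d_0=0$, yields

$$2n=Ed_n^2+2cEK_c+\sum_jE(f_j^2+g_j^2).\tag{4.11}$$

So $EK_c\le n/c$. As $G_m\le K_c+cm$, the choice $c=(n/m)^{1/2}$ gives

$$EG_m\le2(mn)^{1/2}\quad\text{for all }m\ge1.\tag{4.12}$$

*Lower bound.* Take $m$ disjoint intervals of length $k=\lfloor n/m\rfloor\ge n/(2m)$, and keep those on which the sum of the $\eta_j$ is positive. This shows that $EG_m\ge mE[\chi_k^2-k]_+$. The last expectation equals $2k$ times the $\chi^2_k$ density at $k$. By Stirling's formula it is at least $e^{-1/6}(k/\pi)^{1/2}$. Thus $EG_m\ge\frac13(mn)^{1/2}$, and (3.2) follows from (1.4).

*Asymptotics.* For $t,x\ge0$, the form of the $\chi_1^2$ density gives $P(Z_1^2>t+x)\le e^{-x/2}P(Z_1^2>t)$. Consequently $E[Z_1^2-t]_+^2\le4E[Z_1^2-t]_+$, and so $Ef_j^2\le4Ef_j$. Also $g_j\le1$, and the first identity in (4.10) gives $\sum_jEg_j=Ed_n+EK_c$. By (4.11),

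$$2n\le c^2+c+(2c+5)EK_c.$$

Let $m\to\infty$ with $m/n\to0$, and set $c(t)=t(n/m)^{1/2}$. The bounds on the mean and variance show that $K_{c(t)}/(mn)^{1/2}\to1/t$ in probability, for each fixed $t>0$.

Let $\ell_t$ be the number of intervals in a set that attains $K_{c(t)}$. For every $t'>0$,

$$K_{c(t')}\ge K_{c(t)}-[c(t')-c(t)]\,\ell_t.$$

Taking $t'$ close to $t$ on either side shows that $\ell_t/m\to t^{-2}$ in probability. If $t>1$, then with probability tending to one, $\ell_t\le m$ and

$$G_m\ge K_{c(t)}+c(t)\ell_t=[2/t+o_p(1)](mn)^{1/2}.$$

Since $G_m\ge0$, we obtain $\liminf EG_m/(mn)^{1/2}\ge2/t$. Let $t\downarrow1$ and use (4.12).

*Adaptation.* Let $Y=\sum_{j\ge0}[G_{2^j}-3(2^jn)^{1/2}]_+$. By (4.9) and (4.12),

$$EY\le\tfrac12n^{1/2}\sum_{j\ge0}2^{-j/2}<1.71\,n^{1/2}.$$

Given $A$, choose $j$ with $m(A)\le2^j<2m(A)$. Then $nW(A)\le3[2m(A)n]^{1/2}+Y$. Because $m(A)\ge1$,

$$n\Gamma(p/2)\le EY-(6-3\sqrt2)\,n^{1/2}<0.$$

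Theorem 2.2 completes the proof. ∎

**Proof of Theorem 3.3.** For $t\ge0$,

$$nw(\mathcal B(k))\le kt+nE[Z_1^2-t]_+\le kt+2ne^{-t/2}.$$

Taking $t=2\log(n/k)$ proves the upper bound.

For the lower bound, fix $\tau$ and $a$ in $(0,1)$. Put $v=1+\tau$, $\ell=\lfloor n/k\rfloor$ and $\mu=(2av\log\ell)^{1/2}$. Form a random set $S$ by choosing one index uniformly and independently from each of $k$ disjoint blocks of size $\ell$. Use the prior $\xi=\mu1_S+\tau^{1/2}Z$, with $Z$ independent of $S$.

Let $\pi_i=P(i\in S\mid X)$. Then $E(\xi\mid X)=(\tau X+\mu\pi)/v$. A projection estimator has $\hat\xi'X=|\hat\xi|^2$, so

$$\begin{aligned}E\big[|\hat\xi-\xi|^2-|\xi|^2\big]&=v^{-1}E\big[(1-\tau)|\hat\xi|^2-2\mu\hat\xi'\pi\big]\\&\ge-\mu^2E|\pi|^2/(1-\tau^2).\end{aligned}$$

On the other hand, $S\in\mathcal B(k)$ and $E[nR(S,\xi)-|\xi|^2]=k(1-\tau-\mu^2)$. If $J$ is the member of $S$ in the first block, then $E|\pi|^2=E\sum_{i\in S}\pi_i=kE\pi_J$. Therefore

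$$nr(\mathcal B(k))\ge k\mu^2\Big[1-\frac{E\pi_J}{1-\tau^2}\Big]-k.\tag{4.13}$$

Within a block, $\pi_i$ is proportional to $\exp(\mu X_i/v)$. So $1/\pi_J$ is at least the number of indices in the first block with $X_i\ge X_J$. Fix $a'\in(a,1)$. With probability tending to one, $X_J\le(2a'v\log\ell)^{1/2}$. The number of other indices in the block at which $X_i$ exceeds this level is binomial, with mean $\ell^{1-a'+o(1)}\to\infty$. Hence $E\pi_J\to0$.

By (4.13), $\liminf nr(\mathcal B(k))/[k\log(n/k)]\ge2a(1+\tau)$. Let $a$ and $\tau$ increase to one, and use $r\le 2w$. ∎

**Proof of Theorem 3.4.** By (4.8),

$$nw(\mathcal A)\le k+E\Big[\sum_{i>2k}(1-Z_i^2)\Big]_+\le2n^{1/2}.$$

Theorem 2.2 gives the first assertion.

Let $b=[n/(2k)]^{1/2}$, which exceeds one for large $n$. Independently for each pair, let the two means be $(b,b-1)$ or $(b-1,b)$ with equal probability. Set all other means to zero. Keeping the larger mean in each pair shows that $n\min_AR(A,\xi)\le k+k(b-1)^2$.

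Given a rule $\hat A\in\mathcal A$, let $\tilde A=\hat A$ if $\hat A\ne[n]$, and let $\tilde A=\{1,3,\dots,2k-1\}$ otherwise. Let $F$ count the pairs in which $\tilde A$ keeps the smaller mean. Each pair poses a test between two normal distributions whose means are $\sqrt2$ apart. Hence

$$EF\ge kP(Z_1>2^{-1/2})>0.239\,k.$$

We claim that

$$|\hat\xi(\hat A)-\xi|^2\ge k(b-1)^2+(2b-1)F-\big[n/2-|X-\xi|^2\big]_+.$$

If $\hat A\ne[n]$, the first two terms on the right are the sum of squares of the deleted means. If $\hat A=[n]$, they total at most $kb^2=n/2$, while the left side is $|X-\xi|^2$. This proves the claim.

By (4.9), the positive part has mean at most one. So $n$ times the regret is at least $0.239\,k(2b-1)-k-1$. This is asymptotic to $0.239\sqrt2\,n^{3/4}$, and $0.239\sqrt2>1/3$. ∎

**Proof of Theorem 3.5.** Put $t=\epsilon/(8-4\epsilon)$ and $\beta=t^{-1}|\mathcal A_n|e^{-n\kappa(\epsilon)}$. Take $n$ so large that $\beta\le\min(1,n\epsilon)$. Let $p([n])=\beta/n$, and let $p(A)=\epsilon$ for the other candidates. With $Y_A=2\sum_{i\notin A}(1-Z_i^2)$,

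$$2n\Gamma(p/2)=E\max_A[Y_A-np(A)]\le-\beta+\sum_{A\ne[n]}E[Y_A-n\epsilon+1]_+.$$

We have $[y]_+\le t^{-1}e^{ty-1}$, $t<1$, and $Ee^{2t(1-Z_1^2)}=e^{2t}(1+4t)^{-1/2}\ge1$. So each summand is at most

$$t^{-1}\big[e^{(2-\epsilon)t}(1+4t)^{-1/2}\big]^n=t^{-1}e^{-n\kappa(\epsilon)}.$$

Thus $\Gamma(p/2)\le0$. By Theorem 2.2, $\hat\xi_p$ has regret at most $\epsilon$ and maximum risk at most $1+\beta/n$. This proves that $\delta_n(\epsilon)\le e^{-n\kappa(\epsilon)+o(n)}$.

Conversely, let a projection estimator have regret at most $\epsilon$. Fix $0<\eta<1-\epsilon$, and put $v_0=2-\epsilon-\eta$ and $v_1=2+\eta$. Since $\emptyset$ is a candidate, the Bayes risk under the $N(0,(v_0-1)I_n)$ prior is at most $v_0-1+\epsilon=1-\eta$. As $0<2/v_0-1<1$, Lemma 1 gives $n^{-1}E_{v_0}|H|^2\ge\eta$.

Let $B$ be the event $|X|^2\ge n(v_0-\eta)$. Its probability under $N(0,v_0I_n)$ tends to one, and $|H|^2\le2n$ outside it. Hence, for all $n$ beyond a bound that does not depend on the estimator,

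$$n^{-1}E_{v_0}\big[|H|^21_B\big]\ge\eta/2.$$

On $B$, the likelihood ratio of $N(0,v_1I_n)$ to $N(0,v_0I_n)$ is at least $e^{-n\kappa_\eta}$, where

$$\kappa_\eta=\tfrac12\log(v_1/v_0)-\tfrac12(v_0-\eta)(1/v_0-1/v_1).$$

Lemma 1 with $v=v_1$ now gives

$$\sup_\xi R(\hat\xi,\xi)-1\ge\frac{\eta^2}{2(2+\eta)}\,e^{-n\kappa_\eta}.$$

Since $\kappa_\eta\to\kappa(\epsilon)$ as $\eta\downarrow0$, (3.4) follows. ∎

**Removal of the randomization.** Let $\pi_A(x)=P(\hat A_p=A\mid X=x)$ for $A\subset[n]$, and let $\varphi$ be the $N(0,I_n)$ density. By (4.1),

$$R(\hat\xi_p,\xi)-1=\sum_A\int\pi_A(x)g_{A,\xi}(x)\,dx,\qquad g_{A,\xi}(x)=n^{-1}\varphi(x-\xi)\sum_{i\notin A}x_i\big[x_i-2(x_i-\xi_i)\big].$$

Partition $R^n$ into unit cubes and enumerate them. On each cube, the $g_{A,\xi}$ have a Lipschitz constant that does not depend on $A$ or $\xi$. Given $\zeta>0$, divide the $j$th cube into cells on which all these functions oscillate by at most $2^{-j}\zeta$. Split each cell $C$ into measurable pieces $C_A$ of volume $\int_C\pi_A$, and select $A$ when $X\in C_A$. The risk of this nonrandomized rule differs from that of $\hat\xi_p$ by at most $\zeta$, for every $\xi$. ∎
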